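\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large On the stationary Markov chains for which\\[3pt] bounded variance implies the CLT}

\bigskip

Abstract
\end{center}

We characterize the stationary ergodic Markov chains $(\xi_n)$ for which every centered, square integrable additive functional with $\sup_nE(S_n^2)/n<\infty$ satisfies the central limit theorem. We also characterize the chains for which tightness of $S_n/\sqrt n$ along a subsequence can replace the variance bound. Both criteria compare $g(\xi_n)-g(\xi_0)$ with $g(\xi_1)-g(\xi_0)$. A random walk on the circle shows that a trivial two-sided tail sigma field is not sufficient, contrary to a theorem stated by Peligrad (2023).

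\smallskip

\noindent\textit{Keywords:} Markov chains, central limit theorem, martingale approximation, Dirichlet form, tail sigma field.

\smallskip

\noindent\textit{Mathematics Subject Classification} (2020): 60F05, 60J05, 60G10.

\section{Introduction}

For some stationary Markov chains, the partial sums $S_n$ of a centered, square integrable function of the state satisfy the central limit theorem (CLT) as soon as they are of order $\sqrt n$. Kipnis and Varadhan (1986) showed that a bound on $E(S_n^2)/n$ is enough when the chain is ergodic and reversible. Chen (1999, Theorem II.3.1) showed that tightness of $S_n/\sqrt n$ is enough when it is aperiodic and Harris recurrent, and Brown, Rosenthal and Zhou (2026) extended this to integrable functions. The method of Kipnis and Varadhan also reaches nonreversible chains under sector conditions; see Varadhan (1995) and Horv\'ath, T\'oth and Vet\H{o} (2012).

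Which property of the chain is responsible for such results? Peligrad (2020) proved that total ergodicity and $\sup_nE(S_n^2)/n<\infty$ give the CLT for $S_n-E(S_n|\xi_0,\xi_n)$. The main theorem of Peligrad (2023) asserts that the centering can be dropped when the two-sided tail sigma field is trivial. We show in Theorem \ref{ThEx} that this assertion is false, even for a bounded function with $S_n^2/n$ uniformly integrable. The tail hypothesis therefore has to be replaced.

We replace it by conditions that are necessary as well as sufficient. The simplest one says that a bounded function whose one-step increment is $o(n^{-1/2})$ in $\mathbb L^2$ hardly changes in $n$ steps. For ergodic chains, Theorem \ref{ThMain} shows that this is equivalent to a dichotomy for all centered, square integrable functions: either the CLT holds with a martingale approximation, or $S_n/\sqrt n$ spreads out completely. Tightness along a subsequence is then enough for the CLT. The condition holds for reversible, sectorial, Harris recurrent and strongly mixing chains, and for some chains outside all these classes. Theorem \ref{ThVar} keeps the assumption $\sup_nE(S_n^2)/n<\infty$ and identifies exactly the ergodic chains for which it always gives the CLT, with or without convergence of the variance.

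Two related questions have been studied before. Zhao and Woodroofe (2008) characterized the individual functions that admit a martingale approximation in $\mathbb L^2$. Cuny and Lin (2026) studied chains for which \emph{every} centered, square integrable function satisfies the CLT, a property that many reversible chains lack.

\section{Results}

Throughout, $(\xi_n)_{n\in\mathbb Z}$ is a stationary Markov chain on $(\Omega,\mathcal F,P)$, with Polish state space $S$, transition operator $Q$ and marginal law $\mu$. We always assume that it is ergodic: the only solutions of $Qg=g$ in $\mathbb L^2(\mu)$ are the constants. Put $\mathcal F_n=\sigma(\xi_k,k\le n)$ and $\mathcal F^n=\sigma(\xi_k,k\ge n)$, completed by the null sets. The two-sided tail sigma field is $\mathcal T_d=\bigcap_{n\ge1}(\mathcal F_{-n}\vee\mathcal F^n)$.

Functions are real unless stated otherwise. We write $\|\cdot\|_p$ for the norm of $\mathbb L^p(P)$ or $\mathbb L^p(\mu)$, and omit the index when $p=2$. For $f$ in $\mathbb L_0^2(\mu)$, the centered functions in $\mathbb L^2(\mu)$, let
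\[
X_i=f(\xi_i),\qquad S_n=X_1+\dots+X_n .
\]
We say that $f$ satisfies the CLT if $S_n/\sqrt n\Rightarrow N(0,c^2)$ for some $c\ge0$. By a \emph{stationary martingale} we mean a sequence $M_n=\sum_{i=1}^nm(\xi_{i-1},\xi_i)$ with $\|M_1\|<\infty$ and $E(M_1|\xi_0)=0$.

For a function $g$ on $S$ put
\[
\Delta_ng=g(\xi_n)-g(\xi_0),\qquad\text{so that}\qquad \|\Delta_ng\|^2=2\langle g-Q^ng,g\rangle_\mu .
\]
Our first condition requires that, for every sequence of measurable functions $g_n:S\to[-1,1]$,
\[
n\|\Delta_1g_n\|^2\to0\quad\text{implies}\quad\|\Delta_ng_n\|\to0. \tag{$D$}
\]

\begin{theorem}\label{ThMain}
For a stationary ergodic Markov chain the following are equivalent.

(i) Condition $(D)$ holds.

(ii) Every $f\in\mathbb L_0^2(\mu)$ has exactly one of the following properties.
\begin{itemize}
\item[(a)] There is a stationary martingale with $(S_n-M_n)/\sqrt n\to0$ in probability. Consequently $S_n/\sqrt n\Rightarrow N(0,\|M_1\|^2)$.
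\item[(b)] $E(e^{itS_n/\sqrt n}|\xi_0)\to0$ in probability for every $t\ne0$. Consequently $\sup_{a\in\mathbb R}P(|S_n-a|\le K\sqrt n)\to0$ for every $K>0$.
\end{itemize}

(iii) Every $f\in\mathbb L_0^2(\mu)$ for which $S_n/\sqrt n$ is tight along some subsequence satisfies the CLT.

(iv) For every $f\in\mathbb L_0^2(\mu)$ with $\liminf_nE(S_n^2)/n<\infty$, the sequence $(S_n/\sqrt n)$ is tight.
\end{theorem}

We turn to the functions $f\in\mathbb L_0^2(\mu)$ satisfying
\begin{equation}
\sup_n\frac{E(S_n^2)}{n}<\infty. \label{var}
\end{equation}
For $p\in\{1,2\}$ let $[g]_p=\sup_{n\ge1}\|\Delta_ng\|_p/\sqrt n$. The relevant condition is that, for every sequence $(g_l)$ in $\mathbb L^2(\mu)$,
\[
\sup_l\,[g_l]_2<\infty\ \text{ and }\ \|\Delta_1g_l\|\to0\quad\text{imply}\quad[g_l]_p\to0. \tag{$D_p$}
\]
By homogeneity, $(D_2)$ means that there is a constant $C$ with
\begin{equation}
\|\Delta_ng\|\le C\sqrt n\,\|\Delta_1g\|\qquad\text{for all }g\in\mathbb L^2(\mu),\ n\ge1. \label{type}
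\end{equation}
Thus $(D_2)$ implies $(D)$. By Lemma \ref{LemMod} below, $(D)$ implies $(D_1)$.

\begin{theorem}\label{ThVar}
Let $p\in\{1,2\}$. For a stationary ergodic Markov chain the following are equivalent.

(i) Condition $(D_p)$ holds.

(ii) For every $f\in\mathbb L_0^2(\mu)$ satisfying (\ref{var}) there is a stationary martingale with $\|S_n-M_n\|_p=o(\sqrt n)$.

(iii) For every $f\in\mathbb L_0^2(\mu)$ satisfying (\ref{var}) there is $c\ge0$ such that
\[
\frac{S_n}{\sqrt n}\Rightarrow N(0,c^2)\qquad\text{and}\qquad E\Big|\frac{S_n}{\sqrt n}\Big|^p\to E|N(0,c^2)|^p .
\]

(iv) For every $f\in\mathbb L_0^2(\mu)$ satisfying (\ref{var}), $\|S_n\|_p/\sqrt n$ converges.
\end{theorem}

For $p=1$ the convergence of moments in (iii) follows from the CLT and (\ref{var}). Hence \emph{$(D_1)$ holds if and only if (\ref{var}) always implies the CLT}, and then $c=\sqrt{\pi/2}\,\lim_nE|S_n|/\sqrt n$. In particular, under $(D_1)$, uniform integrability of $(S_n^2/n)$ is equivalent to the CLT together with $E(S_n^2)/n\to c^2$.

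The next result shows that tail triviality cannot take the place of $(D_1)$. Let $\alpha$ be irrational, let $\xi_0$ be uniform on $\mathbb R/\mathbb Z$, and let $(\varepsilon_n)_{n\in\mathbb Z}$ be independent fair $\{0,1\}$ variables, independent of $\xi_0$. Define a stationary Markov chain by
\begin{equation}
\xi_n=\xi_{n-1}+\alpha\varepsilon_n \pmod 1,\qquad n\in\mathbb Z. \label{walk}
\end{equation}

\begin{theorem}\label{ThEx}
The chain (\ref{walk}) has trivial $\mathcal T_d$. There is a continuous centered function $f$ for which $(S_n^2/n)$ is uniformly integrable and, along two subsequences,
\[
\frac{S_{N_j}}{\sqrt{N_j}}\Rightarrow cZ,\qquad\frac{S_{n_j}}{\sqrt{n_j}}\Rightarrow cZ+\sqrt{2/\pi}\,\cos(2\pi U).
\]
Here $c\ge0$, $Z$ is standard normal, and $U$ is uniform on $[0,1]$ and independent of $Z$. Thus (\ref{var}) holds, but $S_n/\sqrt n$ has no limit law.
\end{theorem}

This contradicts Theorems 1 and 2 of Peligrad (2023), in the numbering of the arXiv version. The gap is in the proof of Lemma 4 there. Skorohod's representation yields copies of the chain that converge almost surely, and these copies are then taken to be equal, which they need not be. The theorem of Peligrad (2020) is not affected.

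\subsection{Classes of Markov chains satisfying $(D)$}

\noindent\textbf{Strongly mixing and Harris recurrent chains}

Suppose that
\begin{equation}
e_N=\sup_{|g|\le1}\Big\|\frac1N\sum_{k=1}^NQ^kg-\mu(g)\Big\|_1\to0. \label{ces}
\end{equation}
Since $\|g-Q^kg\|_1\le k\|\Delta_1g\|$, we have $\|g-\mu(g)\|_1\le e_N+N\|\Delta_1g\|$ for $|g|\le1$. So $|g_n|\le1$ and $\|\Delta_1g_n\|\to0$ already force $\|g_n-\mu(g_n)\|\to0$, and $(D)$ holds.

A stationary Harris recurrent chain satisfies (\ref{ces}), because its averaged transition probabilities converge in total variation. Periodic chains are included, so tail triviality is not necessary either. A strongly mixing chain with coefficients $\alpha_k\to0$ satisfies (\ref{ces}), because $\|Q^kg-\mu(g)\|_1\le4\alpha_k$. Absolute regularity and interlaced mixing both imply strong mixing (Bradley, 2005). Hence the CLT stated in Peligrad (2023) is correct for the two classes of examples given there.

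\head{Reversible and sectorial chains}

Let $\mathcal E(g)=\langle g-Qg,g\rangle_\mu=\|\Delta_1g\|^2/2$. The sector condition asks that
\[
|\langle g-Qg,h\rangle_\mu|\le K\,\mathcal E(g)^{1/2}\mathcal E(h)^{1/2}\qquad\text{for all }g,h\in\mathbb L^2(\mu).
\]
Reversible chains satisfy it with $K=1$. For them, (\ref{type}) with $C=1$ is the Markov type inequality of Ball (1992).

\begin{proposition}\label{PrSec}
The sector condition implies (\ref{type}) with $C=1+4K$.
\end{proposition}

\head{Products}

Given two chains, one can update at each step a coordinate chosen by a fair coin.

\begin{proposition}\label{PrProd}
If $Q_1$ and $Q_2$ are ergodic and satisfy $(D)$, the same is true of $Q=(Q_1\otimes I+I\otimes Q_2)/2$, with the product of the invariant laws.
\end{proposition}

For example, let $Q_1$ move from $k\ge1$ to $k-1$, and from $0$ to $4^j$ with probability $p_j>0$, where $\sum_j4^jp_j<\infty$. This chain is positive recurrent, so it satisfies $(D)$. For $N=4^j$ its invariant law gives the same mass $b$ to each point of $(N,4N]$. The function $g(k)=(N-|k-2N|)^+$ has $\|\Delta_1g\|^2=2bN$ and $\|\Delta_Ng\|^2\ge bN^3/3$. Hence $(D_2)$ and the sector condition fail for $Q_1$.

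Let $Q_2$ be the symmetric walk on the circle with steps $\pm\alpha$. It is reversible, but it violates (\ref{ces}), as the functions $\cos(2\pi qx)$ show when $q\alpha$ is close to an integer. The product satisfies $(D)$. Looking at functions of one coordinate, we see that it is not sectorial, strongly mixing or Harris recurrent.

\head{Random walks on compact abelian groups}

In this case the criteria become explicit.

\begin{proposition}\label{PrGr}
Consider an ergodic random walk with step law $\nu$ on a compact metrizable abelian group, started from Haar measure. For a character $\chi$ let $\lambda_\chi=\int\chi\,d\nu$. Each of $(D)$, $(D_1)$ and $(D_2)$ is equivalent to the existence of $K$ such that
\begin{equation}
|1-\lambda_\chi|\le K\re(1-\lambda_\chi)\qquad\text{for all }\chi. \label{cone}
\end{equation}
\end{proposition}

Czudek (2022) gave counterexamples to the CLT for the symmetric walk on the circle. That walk is reversible, so unlike the example in Theorem \ref{ThEx} they cannot satisfy (\ref{var}).

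\section{Proofs}

We use the martingale CLT in the following conditional form (see, for instance, Derriennic and Lin, 2001). For a stationary martingale of an ergodic chain and every real $t$,
\begin{equation}
E(e^{itM_n/\sqrt n}|\xi_0)\to e^{-t^2\|M_1\|^2/2}\quad\text{a.s.} \label{mclt}
\end{equation}
Since $E(M_n^2)/n=\|M_1\|^2$, it follows that $(M_n^2/n)$ is uniformly integrable.

Let $\mathbb H$ be the Hilbert space of complex, square integrable variables $Y=y(\xi_0,\xi_1)$, and put $S_n(Y)=\sum_{k=1}^ny(\xi_{k-1},\xi_k)$. Then $S_n(X_1)=S_n$, $S_n(\Delta_1g)=\Delta_ng$ and $\|S_n(Y)\|\le n\|Y\|$. Let
\[
\mathbb M=\{m\in\mathbb H:E(m|\xi_0)=0\},
\]
and let $\mathbb G$ be the closure of the set of all $\Delta_1g$ with complex $g\in\mathbb L^2(\mu)$. Both subspaces are weakly closed and stable under taking real parts. For $m\in\mathbb M$ we have $\|S_n(m)\|=\sqrt n\|m\|$.

The first lemma extends $(D)$ to unbounded functions. Define
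\[
\omega(\delta)=\sup\Big\{E\Big(1\wedge\frac{|\Delta_ng|}{\sqrt n}\Big):\ n\ge1,\ g\in\mathbb L^2(\mu)\text{ real},\ \|\Delta_1g\|\le\delta\Big\}.
\]

\begin{lemma}\label{LemMod}
Condition $(D)$ holds if and only if $\omega(\delta)\to0$ as $\delta\to0$. In that case $(D_1)$ holds, and $S_n(\gamma)/\sqrt n\to0$ in probability for every real $\gamma\in\mathbb G$.
\end{lemma}

\noindent\textbf{Proof.} If $\omega(\delta)\to0$, we obtain $(D)$ by taking $g=\sqrt n\,g_n$.

Conversely, assume $(D)$. It then holds along subsequences too, since the missing functions can be set to zero. Suppose that $\|\Delta_1g_l\|\to0$ while $Z_l=\Delta_{n_l}g_l/\sqrt{n_l}$ satisfies $\inf_lE(1\wedge|Z_l|)>0$. As $\|Z_l\|\le\sqrt{n_l}\|\Delta_1g_l\|$, we have $n_l\to\infty$, and we may take $(n_l)$ strictly increasing. For real $t$, the functions $h_l=\exp(itg_l/\sqrt{n_l})$ satisfy
\[
n_l\|\Delta_1h_l\|^2\le t^2\|\Delta_1g_l\|^2\to0 .
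\]
Applying $(D)$ to their real and imaginary parts gives $\|e^{itZ_l}-1\|=\|\Delta_{n_l}h_l\|\to0$. Since $t$ is arbitrary, $Z_l\to0$ in probability, a contradiction.

Condition $(D_1)$ follows from $[g]_1\le K\omega(\|\Delta_1g\|)+[g]_2^2/K$, valid for $K\ge1$.

Finally, given $\gamma$ and $\delta>0$, choose a real $g$ with $\|\gamma-\Delta_1g\|<\delta$. Then $\gamma-\Delta_1g$ is a limit of real variables $\Delta_1h$ of norm at most $\delta$. Passing to this limit with $n$ fixed, we get
\[
E\big(1\wedge|S_n(\gamma)|/\sqrt n\big)\le\omega(\delta)+2\|g\|/\sqrt n .
\]
Let $n\to\infty$ and then $\delta\to0$. $\square$

\bigskip

The next two lemmas need only ergodicity.

\begin{lemma}\label{LemWeak}
Let $u_n$ be complex functions with $|u_n|\le1$ and $\|\Delta_1u_n\|\to0$. Then, for each $k$, $u_n(\xi_k)-\mu(u_n)\to0$ weakly in $\mathbb L^2(P)$.
\end{lemma}

\noindent\textbf{Proof.} Bounded linear maps preserve weak convergence. So any weak limit point $u$ of $u_n-\mu(u_n)$ in $\mathbb L^2(\mu)$ has $\mu(u)=0$ and $\Delta_1u=0$. Then $Qu=u$, whence $u=0$. Now apply the isometry $u\mapsto u(\xi_k)$. $\square$

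\bigskip

We now build approximate martingale decompositions from conditional characteristic functions. Brown, Rosenthal and Zhou (2026) use this device for Harris chains, with an average over a geometric time. We average over a window whose position can be chosen, which allows us to treat subsequences.

\begin{lemma}\label{LemChar}
Fix $f\in\mathbb L_0^2(\mu)$ and $t\ne0$. For each $n$ put $\theta=t/\sqrt n$ and $w_k(x)=E(e^{i\theta S_k}|\xi_0=x)$, with $w_0=1$. Then $\|w_k\|$ is nonincreasing in $k$, and
\begin{equation}
\|w_{k+l}-w_k\|\le|\theta|\,\|S_l\|. \label{wdiff}
\end{equation}
Suppose that the integers $j=j_n\ge0$ and $L=L_n\to\infty$ satisfy
\begin{equation}
\|w_j\|^2-\|w_{j+L}\|^2\le4L/n, \label{window}
\end{equation}
and let $u_n=L^{-1}\sum_{k=j}^{j+L-1}w_k$. Then $\|\Delta_1u_n\|\to0$ and
\begin{equation}
X_1u_n(\xi_1)=m_n-\Delta_1g_n+r_n, \label{approx}
\end{equation}
where $m_n\in\mathbb M$, $g_n\in\mathbb L^2(\mu)$ is complex, $\|m_n\|$ and $\|\Delta_1g_n\|$ are bounded, and $\|r_n\|\to0$.
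\end{lemma}

\noindent\textbf{Proof.} Inequality (\ref{wdiff}) follows from $|e^{ix}-e^{iy}|\le|x-y|$ and stationarity. By the Markov property,
\[
d_k=e^{i\theta X_1}w_k(\xi_1)-w_{k+1}(\xi_0)\in\mathbb M,\qquad\|d_k\|^2=\|w_k\|^2-\|w_{k+1}\|^2 .
\]
This gives the monotonicity. By convexity and (\ref{window}), the average $d=L^{-1}\sum_{k=j}^{j+L-1}d_k$ has $\|d\|^2\le4/n$. Averaging the definition of $d_k$ gives
\[
(e^{i\theta X_1}-1)u_n(\xi_1)=d-\Delta_1u_n+L^{-1}(w_{j+L}-w_j)(\xi_0).
\]
After division by $i\theta$ this is (\ref{approx}), with $m_n=d/(i\theta)$, $g_n=u_n/(i\theta)$ and
\[
r_n=\frac{(w_{j+L}-w_j)(\xi_0)}{i\theta L}+\Big(X_1-\frac{e^{i\theta X_1}-1}{i\theta}\Big)u_n(\xi_1).
\]
The first term of $r_n$ has norm at most $\|S_L\|/L$, which tends to $0$ by the mean ergodic theorem. The second tends to $0$ in $\mathbb L^2$ by dominated convergence. Since $\|m_n\|\le2/|t|$, (\ref{approx}) shows that $\|\Delta_1g_n\|$ is bounded. Hence $\|\Delta_1u_n\|=|\theta|\,\|\Delta_1g_n\|\to0$. $\square$

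\bigskip

For the converse implications we use the identity of Gordin and Lif\v{s}ic (1978),
\begin{equation}
\Delta_1g=\big(g(\xi_1)-Qg(\xi_0)\big)-(g-Qg)(\xi_0). \label{GL}
\end{equation}
The two terms on the right are orthogonal, so each has norm at most $\|\Delta_1g\|$. Therefore, if $\sum_l\|\Delta_1g_l\|<\infty$, the series $f=\sum_l(g_l-Qg_l)$ converges in $\mathbb L_0^2(\mu)$, and
\begin{equation}
S_n':=X_0+\dots+X_{n-1}=M_n-\sum_l\Delta_ng_l \label{series}
\end{equation}
for a stationary martingale with $\|M_1\|\le\sum_l\|\Delta_1g_l\|$. Note that $S_n'$ and $S_n$ have the same law. The next lemma is a gliding hump argument: it makes the terms in (\ref{series}) act on disjoint ranges of $n$.

\begin{lemma}\label{LemHump}
Let $\eta>0$. Suppose that $g_l\in\mathbb L^2(\mu)$ and $n_l\ge1$ satisfy $\|\Delta_1g_l\|\to0$ and $\inf_l\|\Delta_{n_l}g_l\|/\sqrt{n_l}>0$. Then $n_l\to\infty$. After passing to a subsequence of the pairs $(g_l,n_l)$, (\ref{series}) holds with $\|M_1\|\le\eta$, and there are integers $N_l\to\infty$ such that
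\begin{gather}
\|S'_{N_l}-M_{N_l}\|=o(\sqrt{N_l}),\qquad\|S'_{n_l}-M_{n_l}+\Delta_{n_l}g_l\|=o(\sqrt{n_l}), \label{hump1}\\
\sup_n\|S_n\|/\sqrt n\le2\eta+\sup_l\,[g_l]_2. \label{hump2}
\end{gather}
\end{lemma}

\noindent\textbf{Proof.} We have
\[
a_l(n):=\frac{\|\Delta_ng_l\|}{\sqrt n}\le\min\Big(\sqrt n\,\|\Delta_1g_l\|,\ \frac{2\|g_l\|}{\sqrt n}\Big),
\]
which shows that $n_l\to\infty$. Put $N_0=1$. Given $N_{l-1}$, select the next pair, relabeled $(g_l,n_l)$, so that $\sqrt{N_{l-1}}\|\Delta_1g_l\|\le\eta2^{-l}$. Then select $N_l>N_{l-1}$ with $2\|g_l\|/\sqrt{N_l}\le\eta2^{-l}$. In this way $\sum_l\|\Delta_1g_l\|\le\eta$, and
\[
a_l(n)\le\eta2^{-l}\qquad\text{whenever }n\notin I_l:=(N_{l-1},N_l).
\]
So $\sum_{l:\,n\notin I_l}a_l(n)$ is at most $\eta$, and it tends to $0$ as $n\to\infty$ by dominated convergence. Each $n$ lies in at most one interval $I_l$, which gives (\ref{hump2}). The integer $N_l$ lies in none of them. Also $n_l\in I_l$ for large $l$, because $\inf_la_l(n_l)>0$. This gives (\ref{hump1}). $\square$

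\head{Proof of Theorem \ref{ThMain}}

\medskip

The consequence stated in (a) comes from (\ref{mclt}). The one in (b) comes from dominated convergence and Esseen's inequality, $\sup_aP(|Y-a|\le K)\le CK\int_{-1/K}^{1/K}|Ee^{itY}|\,dt$. Thus (b) excludes both (a) and the existence of a tight subsequence. In particular (ii) implies (iii). By Chebyshev's inequality, (iii) implies (iv).

To show that (i) implies (ii), assume $(D)$ and take $f$ for which (b) fails. We prove (a) in two steps.

\medskip

\textit{Step 1: the whole sequence $(S_k/\sqrt k)$ is tight.} There are $t\ne0$ and $a>0$ such that, in the notation of Lemma \ref{LemChar}, $\|w_n\|\ge a$ for infinitely many $n$. In this step $n\to\infty$ through these values.

Let $L=\lfloor\sqrt n\rfloor$. The $L$ differences $\|w_j\|^2-\|w_{j+L}\|^2$, for $j=0,L,\dots,(L-1)L$, add up to at most $1$. One of them is therefore at most $1/L\le4L/n$. Apply Lemma \ref{LemChar} with this $j$, and let $B$ bound all $\|m_n\|$ and $\|\Delta_1g_n\|$. By (\ref{wdiff}) and the mean ergodic theorem,
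\[
\|u_n-w_j\|\le|t|\,n^{-1/2}\max_{l\le L}\|S_l\|\to0 .
\]
Since $\|w_j\|\ge\|w_n\|\ge a$ and $|u_n|\le1$, it follows that
\begin{equation}
\liminf_n\mu(|u_n|)\ge\liminf_n\|u_n\|^2\ge a^2. \label{mass}
\end{equation}

Fix $k$ and apply $S_k(\cdot)$ to (\ref{approx}). For $l\le k$ we have
\[
E|X_l(u_n(\xi_l)-u_n(\xi_0))|\le k\|f\|\,\|\Delta_1u_n\|\to0,
\]
and so
\[
\|S_k\,u_n(\xi_0)-S_k(m_n)+\Delta_kg_n\|_1\to0 .
\]
Now use the inequality $|u|(1\wedge y)\le1\wedge(|u|y)$, valid for $|u|\le1$ and $y\ge0$, and split $g_n$ into real and imaginary parts. For every $\delta>0$ we obtain
\[
\limsup_nE\Big[|u_n(\xi_0)|\Big(1\wedge\frac{\delta|S_k|}{\sqrt k}\Big)\Big]\le\delta B+2\omega(\delta B).
\]
By Lemma \ref{LemWeak}, applied to $|u_n|$, the expectation on the left equals
\[
\mu(|u_n|)\,E(1\wedge\delta|S_k|/\sqrt k)+o(1).
\]
Together with (\ref{mass}), this yields
\[
P(|S_k|\ge\sqrt k/\delta)\le a^{-2}\big(\delta B+2\omega(\delta B)\big).
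\]
The bound does not depend on $k$, and it tends to $0$ with $\delta$ by Lemma \ref{LemMod}.

\medskip

\textit{Step 2: $X_1\in\mathbb M+\mathbb G$.} By Step 1 the family $\{S_k/\sqrt n:0\le k\le n,\ n\ge1\}$ is tight. So we can choose a new $t>0$ with $\re Ee^{itS_k/\sqrt n}\ge1/2$ for all $k\le n$. Apply Lemma \ref{LemChar} with this $t$, $j=0$ and $L=n$, for which (\ref{window}) is automatic. Then $\re\mu(u_n)\ge1/2$.

Pass to a subsequence along which $\mu(u_n)\to\kappa\ne0$ and the bounded sequences $m_n$ and $\Delta_1g_n$ converge weakly. Their limits lie in $\mathbb M$ and $\mathbb G$ respectively. By Lemma \ref{LemWeak}, $E(YX_1u_n(\xi_1))\to\kappa E(YX_1)$ for bounded $Y$. As $\|X_1u_n(\xi_1)\|\le\|f\|$, the left side of (\ref{approx}) converges weakly to $\kappa X_1$. Dividing the limit of (\ref{approx}) by $\kappa$ and taking real parts, we find
\[
X_1=m+\gamma,\qquad\text{with real }m\in\mathbb M,\ \gamma\in\mathbb G .
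\]
Lemma \ref{LemMod} now gives (a), with $M_n=S_n(m)$.

\medskip

It remains to show that (iv) implies (i). If $(D)$ fails, there are $\epsilon>0$, integers $n_l$ and functions $|h_l|\le1$ with
\[
n_l\|\Delta_1h_l\|^2\to0,\qquad P(|\Delta_{n_l}h_l|\ge\epsilon)\ge\epsilon .
\]
Put $g_l=K_l\sqrt{n_l}\,h_l$, where $K_l\to\infty$ so slowly that $\|\Delta_1g_l\|\to0$. No subsequence of $\Delta_{n_l}g_l/\sqrt{n_l}$ is tight. Take the function $f$ given by Lemma \ref{LemHump} with $\eta=1$. The first part of (\ref{hump1}) gives $\liminf_nE(S_n^2)/n\le1$. The second shows that $(S_{n_l}/\sqrt{n_l})$ is not tight. So (iv) fails. $\square$

\head{Proof of Theorem \ref{ThVar}}

\medskip

Assume (i), and let $\|S_n\|\le B\sqrt n$ for all $n$. We use the averages of Wu and Woodroofe (2004). Put $v_0=0$, $v_k(x)=E(S_k|\xi_0=x)$ and
\[
d_k=X_1+v_k(\xi_1)-v_{k+1}(\xi_0),\qquad m_n=\frac1n\sum_{k=0}^{n-1}d_k,\qquad g_n=\frac1n\sum_{k=0}^{n-1}v_k .
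\]
Then $d_k\in\mathbb M$. For $1\le k\le n$, the martingale difference $E(S_n|\mathcal F_k)-E(S_n|\mathcal F_{k-1})$ has the law of $d_{n-k}$. Hence $\sum_{k<n}\|d_k\|^2\le B^2n$, and $\|m_n\|\le B$ by convexity. Moreover $\|v_n\|\le B\sqrt n$, $\|g_n\|\le B\sqrt n$, and
\begin{equation}
\Delta_1g_n=m_n-X_1+v_n(\xi_0)/n. \label{linear}
\end{equation}
For $k\le n$, (\ref{linear}) gives $\|\Delta_kg_n\|\le2B\sqrt k+kB/\sqrt n\le3B\sqrt k$. For $k>n$ we have $\|\Delta_kg_n\|\le2\|g_n\|\le2B\sqrt k$. Thus $[g_n]_2\le3B$.

Let $m\in\mathbb M$ be a weak limit point of $(m_n)$, and put $M_n=S_n(m)$. By (\ref{linear}) and Mazur's lemma, there are finite convex combinations $h_l$ of the $g_n$ with $\Delta_1h_l\to m-X_1$ in norm. They also satisfy $[h_l]_2\le3B$. Condition $(D_p)$, applied to differences, shows that $[h_l-h_{l'}]_p\to0$ as $l,l'\to\infty$. For fixed $n$, $\Delta_nh_{l'}\to M_n-S_n$ in $\mathbb L^2$. Therefore
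\[
\frac{\|M_n-S_n\|_p}{\sqrt n}\le\limsup_{l'}\,[h_l-h_{l'}]_p+\frac{2\|h_l\|}{\sqrt n}.
\]
Letting $n\to\infty$ and then $l\to\infty$ proves (ii).

By (\ref{mclt}) and the uniform integrability of $(M_n^2/n)$, (ii) implies (iii). Clearly (iii) implies (iv).

Suppose finally that (i) fails. Then there are $\eta>0$, functions $g_l$ and integers $n_l$ with
\[
\sup_l\,[g_l]_2<\infty,\qquad\|\Delta_1g_l\|\to0,\qquad\|\Delta_{n_l}g_l\|_p\ge3\eta\sqrt{n_l}.
\]
The function $f$ of Lemma \ref{LemHump} satisfies (\ref{var}), by (\ref{hump2}). By (\ref{hump1}),
\[
\limsup_l\frac{\|S_{N_l}\|_p}{\sqrt{N_l}}\le\eta,\qquad\liminf_l\frac{\|S_{n_l}\|_p}{\sqrt{n_l}}\ge2\eta .
\]
So (iv) fails. $\square$

\head{Proof of Theorem \ref{ThEx}}

\medskip

The chain is ergodic, since $Qg=g$ means $g(x+\alpha)=g(x)$ a.e. We realize it on the product space with coordinates $\xi_0$ and $(\varepsilon_n)$.

Let $A\in\mathcal T_d$. A permutation of finitely many of $\varepsilon_1,\varepsilon_2,\dots$ preserves $P$ and changes only finitely many $\xi_k$. It thus leaves $A$ invariant up to a null set. By Fubini's theorem and the Hewitt--Savage law, $P(A|\mathcal F_0)\in\{0,1\}$ a.s., so $A\in\mathcal F_0$. Permuting $\varepsilon_0,\varepsilon_{-1},\dots$ instead gives $A\in\mathcal F^0$. The Markov property now yields $1_A=P(A|\mathcal F_0)=h_0(\xi_0)$ a.s.\ for some $h_0$. Since $\mathcal T_d$ is shift invariant, also $1_A=h_1(\xi_1)$ a.s.\ for some $h_1$. Considering both values of $\varepsilon_1$, we get $h_0(x)=h_1(x)=h_1(x+\alpha)$ a.e. Hence $h_1$ is constant and $P(A)\in\{0,1\}$.

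As $\alpha$ is irrational, we can choose integers $q_j\ne0$ and numbers $\theta_j\in(0,1]$, $j\ge1$, with
\[
2\pi q_j\alpha\equiv\theta_j\pmod{2\pi},\qquad\theta_{j+1}\le4^{-j}\theta_j .
\]
Let $g_j(x)=\theta_j^{-1/2}\cos(2\pi q_jx)$. Then $|g_j(x+\alpha)-g_j(x)|\le\theta_j^{1/2}$. So the series
\[
f(x)=\sum_j(g_j-Qg_j)(x)=\frac12\sum_j\big(g_j(x)-g_j(x+\alpha)\big)
\]
converges uniformly to a continuous centered function, and (\ref{series}) holds. Put $c=\|M_1\|$.

At every sample point, $|\Delta_ng_l|/\sqrt n\le\min\{(n\theta_l)^{1/2},2(n\theta_l)^{-1/2}\}$. Summing geometric series, we get
\begin{equation}
\sum_{l\le j}\frac{|\Delta_ng_l|}{\sqrt n}\le\frac{4}{(n\theta_j)^{1/2}},\qquad\sum_{l\ge j}\frac{|\Delta_ng_l|}{\sqrt n}\le2(n\theta_j)^{1/2}. \label{geom}
\end{equation}
Separating the indices with $n\theta_l>1$ from the others gives $|S_n'-M_n|\le6\sqrt n$. Therefore $(S_n^2/n)$ is uniformly integrable.

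Let $N_j=\lceil(\theta_j\theta_{j+1})^{-1/2}\rceil$. Then $N_j\theta_j\to\infty$ and $N_j\theta_{j+1}\to0$. By (\ref{geom}), $(S'_{N_j}-M_{N_j})/\sqrt{N_j}\to0$, which gives the first limit.

Let $n_j=\lceil2\pi/\theta_j\rceil$. Then $n_j\theta_{j-1}\to\infty$ and $n_j\theta_{j+1}\to0$, so by (\ref{geom}) the terms with $l\ne j$ are negligible. By the law of large numbers, $\theta_j(\varepsilon_1+\dots+\varepsilon_{n_j})\to\pi$ a.s. Hence
\[
\cos(2\pi q_j\xi_{n_j})+\cos(2\pi q_j\xi_0)\to0\quad\text{a.s.}
\]
Since $n_j\theta_j\to2\pi$, we conclude that
\[
\frac{S'_{n_j}}{\sqrt{n_j}}-\frac{M_{n_j}}{\sqrt{n_j}}-\sqrt{2/\pi}\,\cos(2\pi q_j\xi_0)\to0\quad\text{a.s.}
\]
The variable $\cos(2\pi q_j\xi_0)$ is a function of $\xi_0$ with the law of $\cos(2\pi U)$. So (\ref{mclt}) gives the second limit. The two limit laws differ, since their variances are $c^2$ and $c^2+1/\pi$. $\square$

\head{Proof of Proposition \ref{PrSec}}

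\medskip

Given $g$ and $n$, let $h\in\mathbb L^2(\mu)$ solve $h/n+h-Qh=g-Qg$. Taking the scalar product with $h$ gives
\[
\|h\|^2/n+\mathcal E(h)\le K\,\mathcal E(g)^{1/2}\mathcal E(h)^{1/2}.
\]
It follows that $\|\Delta_1h\|\le K\|\Delta_1g\|$ and $\|h\|\le K\sqrt n\|\Delta_1g\|$. Since $(I-Q)(g-h)=h/n$, summing (\ref{GL}) yields $\|\Delta_n(g-h)\|\le\sqrt n\|\Delta_1(g-h)\|+\|h\|$. Adding $\|\Delta_nh\|\le2\|h\|$, we obtain $\|\Delta_ng\|\le(1+4K)\sqrt n\|\Delta_1g\|$. $\square$

\head{Proof of Proposition \ref{PrProd}}

\medskip

Let $\xi'$ and $\xi''$ be independent stationary chains with operators $Q_1,Q_2$ and moduli $\omega_1,\omega_2$. For a square integrable function $g(x,y)$, let $b_1(y)=\|g(\xi_1',y)-g(\xi_0',y)\|$ and $b_2(x)=\|g(x,\xi_1'')-g(x,\xi_0'')\|$. Then $\|b_1\|^2+\|b_2\|^2=2\|\Delta_1g\|^2$. If $Qg=g$, this vanishes and $g$ is constant in each variable. So $Q$ is ergodic.

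Let $J$ be an independent binomial variable with parameters $n$ and $1/2$. Then $\Delta_ng$ has the law of
\[
\big(g(\xi'_J,\xi''_0)-g(\xi'_0,\xi''_0)\big)+\big(g(\xi'_J,\xi''_{n-J})-g(\xi'_J,\xi''_0)\big).
\]
If $\|\Delta_1g\|\le\delta$, each of $b_1,b_2$ exceeds $\sqrt\delta$ with probability at most $2\delta$. In each of the two terms, condition on $J$ and on the coordinate that does not move. This gives $\omega(\delta)\le\omega_1(\sqrt\delta)+\omega_2(\sqrt\delta)+4\delta$, and Lemma \ref{LemMod} applies. $\square$

\head{Proof of Proposition \ref{PrGr}}

\medskip

By Parseval's identity, $\|\Delta_ng\|^2=2\sum_\chi|\hat g(\chi)|^2\re(1-\lambda_\chi^n)$. Since $|1-\lambda^n|\le n|1-\lambda|$ for $|\lambda|\le1$, (\ref{cone}) implies $(D_2)$, and hence $(D)$ and $(D_1)$.

If (\ref{cone}) fails, there are characters $\chi_l$ with nonreal eigenvalues $\lambda_l$ such that $\re(1-\lambda_l)/s_l\to0$, where $s_l=|1-\lambda_l|$. From $s_l^2\le2\re(1-\lambda_l)$ we get $s_l\to0$. Let $g_l=s_l^{-1/2}\re\chi_l$. As $\chi_l\ne\bar\chi_l$,
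\[
\|\Delta_ng_l\|^2=\re(1-\lambda_l^n)/s_l\le n .
\]
Thus $[g_l]_2\le1$ and $\|\Delta_1g_l\|\to0$. For $n_l=\lceil1/s_l\rceil$, the only possible limit points of $n_l(1-\lambda_l)$ are $\pm i$. So $Z_l=\Delta_{n_l}g_l/\sqrt{n_l}$ satisfies $E(Z_l^2)\to1-\cos1$. Since $|Z_l|\le2$, we have $[g_l]_1\ge E|Z_l|\ge E(Z_l^2)/2$, and $(D_1)$ fails. $\square$

\end{document}
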